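# Towards Provable Laplacian Representation Learning: Generalized Graph Drawing Converges from Every Initialization under Any Regular Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation describes the states of a reinforcement learning environment by the first $d$ eigenvectors of a graph Laplacian. Wang et al. (2021) proved that these eigenvectors are the unique global minimizer of a generalized graph drawing objective. Their theorem assumes exact orthonormality, distinct eigenvalues, and variables that already lie in the target eigenspace. It does not say whether training finds the minimizer.

We remove these assumptions and strengthen uniqueness to global convergence at a sharp rate. For any strictly decreasing coefficients, slightly perturbed gradient descent on the sampled, unconstrained loss reaches the ordered eigenvectors from *every* initialization. This holds under every smooth parameterization with a well-conditioned surjective Jacobian, including wide networks with shared features. The excess loss decays as $\tilde O(1/t)$ down to the noise level, with no eigengap assumption. If $\Delta$ is the smallest nonzero eigengap, accuracy $\varepsilon$ takes $\tilde O(1/\Delta)$ steps and a number of transitions scaling as $(\varepsilon\Delta)^{-2}$. The first exponent is sharp for this algorithm, and the second for all estimators. The analogous guarantee is false for two leading stop-gradient methods.

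## 1. Introduction

How well a reinforcement learning (RL) agent explores and generalizes depends on how it represents states. The Laplacian representation uses the first $d$ eigenvectors of the Laplacian of the transition graph. It has served for value approximation (Mahadevan, 2005), option discovery (Machado et al., 2017) and reward shaping (Wu et al., 2019). Option discovery, in particular, needs the individual eigenvectors and not only their span.

In large environments the eigenvectors must be learned from sampled transitions. Wang et al. (2021) gave decreasing coefficients to the terms of the graph drawing objective and proved that the ordered eigenvectors become its unique minimizer. Later work identified the minimizers of unconstrained nested losses (Ryu et al., 2024) and built stop-gradient dynamics whose only stable equilibrium is the desired one (Gomez et al., 2024). None of these results bounds the training time.

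The difficulty is that the loss has exponentially many saddle points in $d$, some with negative curvature as weak as the eigengap $\Delta$. On an $n$-state square gridworld, $\Delta$ has order $1/n$. Even given a suitable strict saddle property, the standard escape theorem (Jin et al., 2017) yields a bound of order $\Delta^{-4}$.

We show that $\tilde O(1/\Delta)$ steps suffice. The reason is that nearby points with small gradient differ by a rotation that almost commutes with the Laplacian, so the Hessian is almost constant in a moving frame. We prove a new escape lemma for all functions with this property. Leaving a saddle of curvature $-\gamma$ lowers such a function by order $\gamma$, whereas the standard analysis certifies order $\gamma^3$. The property survives reparameterization, which lets us treat networks whose outputs share parameters.

Sec. 2 gives the background and Sec. 3 states the theorem. Sec. 4 examines its assumptions and its sharpness. Sec. 5 discusses earlier work and Sec. 6 concludes. Full proofs are in the Appendix.

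## 2. Background

### 2.1 Reinforcement Learning

An agent follows a behavior policy in a Markov decision process with state space $\mathcal S$. Rewards play no role here. In stationarity, the policy induces a distribution $\mathcal T$ of transitions $(s,s')$ whose two marginals equal a state distribution $\rho$.

### 2.2 Laplacian Representation in RL

Let $|\mathcal S|=n$, and identify a function $\phi$ on $\mathcal S$ with the vector $u[s]=\sqrt{\rho(s)}\,\phi(s)$. The Laplacian is the symmetric matrix $L$ with
$$u^\top Lu=\mathbb E_{\mathcal T}\big(\phi(s)-\phi(s')\big)^2 .$$
It satisfies $0\preceq L\preceq 4I$. Our theorem allows any positive semidefinite $L$, including the combinatorial Laplacian.

Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues. A Laplacian representation is an orthonormal family $e_1,\dots,e_d$ with $Le_i=\lambda_ie_i$. We allow repeated eigenvalues and define
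$$\Delta=\min\big(\{1\}\cup\{\lambda_j-\lambda_i:\ i\le d,\ \lambda_j>\lambda_i\}\big)>0 .$$
The space $\mathbb R^{n\times d}$ of matrices $U=(u_1,\dots,u_d)$ carries the Frobenius norm. Linear maps carry the operator norm.

### 2.3 Approximating Laplacian Representation

For $c_1>\dots>c_d>0$, the generalized graph drawing problem is
$$\min_U\ \sum_{i=1}^d c_i\,u_i^\top Lu_i\qquad\text{s.t.}\quad U^\top U=I. \tag{1}$$
Theorem 1 of Wang et al. (2021) assumes that $\lambda_1<\dots<\lambda_d$ and that every $u_i$ lies in $\mathrm{span}(e_1,\dots,e_d)$. It concludes that $(e_1,\dots,e_d)$ is the only minimizer, up to signs.

In training, a penalty replaces the constraint. With $c_{ij}=\min(c_i,c_j)$, the loss is
$$F(U)=\sum_i c_i\,u_i^\top Lu_i+b\sum_{i,j}c_{ij}\,(u_i^\top u_j-\delta_{ij})^2 . \tag{2}$$

## 3. Method

We keep the loss (2) and analyze its optimization. Assume $2b>\lambda_d$, and set $\mu_i=1-\lambda_i/(2b)$. The target set is
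$$\mathcal U^*=\big\{(\sqrt{\mu_1}\,e_1,\dots,\sqrt{\mu_d}\,e_d):\ e_1,\dots,e_d\text{ is a Laplacian representation}\big\}.$$
Column directions give the eigenvectors, and column lengths give the eigenvalues. On $\mathcal U^*$ the loss equals $F^*=\sum_ic_i\big(\lambda_i-\lambda_i^2/(4b)\big)$.

A parameterization is a $C^2$ map $\Phi:\mathbb R^p\to\mathbb R^{n\times d}$. We call it *$\kappa$-regular* on a set if, on that set,
$$\kappa^{-2}I\preceq D\Phi\,D\Phi^\top\preceq\kappa^2I,\qquad \|D^2\Phi\|\le\kappa .$$
At step $t$ the learner has symmetric estimates $L_t,\Sigma_t,\Sigma_t'$ of $L,I,I$, and uses the loss
$$F_t(U)=\sum_i c_i\,u_i^\top L_tu_i+b\sum_{i,j}c_{ij}(u_i^\top\Sigma_tu_j-\delta_{ij})(u_i^\top\Sigma'_tu_j-\delta_{ij}). \tag{3}$$
The update is
$$\theta_{t+1}=\theta_t-\eta\big(\nabla(F_t\circ\Phi)(\theta_t)+\zeta_t\big),\qquad U_t=\Phi(\theta_t). \tag{4}$$
The vectors $\zeta_t$ are uniform in the ball of radius $\nu$. They are independent of each other and of the estimates. Put $w_k=c_k-c_{k+1}$, with $c_{d+1}=0$.

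**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $L\succeq0$, $c_1>\dots>c_d>0$ and $2b>\lambda_d$. Let $\theta_0$ be arbitrary, $T\ge1$ and $\delta\in(0,1)$. Suppose that*
$$\kappa\ \ge\ \max\Big\{2,\ d,\ c_1,\ \max_k w_k^{-1},\ \|L\|,\ b,\ (2b-\lambda_d)^{-1},\ \|U_0\|\Big\}$$
*and that $\Phi$ is $\kappa$-regular on the ball $B(\theta_0,T+1)$. Take $\eta=\kappa^{-C_0}$ and $0<\nu\le\eta$. Assume that $\|L_t-L\|$, $\|\Sigma_t-I\|$ and $\|\Sigma_t'-I\|$ are at most $\nu$ for all $t$. Set*
$$K=\Big(\kappa\log\frac{pT}{\nu\delta}\Big)^{C}.$$
*Then the global minimizers of $F$ are exactly $\mathcal U^*$. With probability at least $1-\delta$, for all $1\le t\le T$,*
$$F(U_t)-F^*\le K\Big(\frac1t+\nu\Big), \tag{5}$$
$$\mathrm{dist}(U_t,\mathcal U^*)\le K\Big(e^{-\Delta t/K}+\frac{\nu}{\Delta}\Big). \tag{6}$$

*Proof sketch.* Appendix A contains the complete argument. We first show that the excess loss is bounded linearly by the gradient norm plus the negative curvature, with a constant independent of $\Delta$. We next compare the Hessians at two nearby points. After a Lipschitz change of frame, the difference is controlled by the gradients at those points. Both facts pass from $F$ to $F\circ\Phi$.

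The second fact lets us follow an unstable direction of curvature $-\gamma$ over a distance that does not shrink with $\gamma$. This takes $\tilde O(1/\gamma)$ steps and lowers the loss by $\tilde\Omega(\gamma)$. An excess loss $\mathcal E$ therefore falls by $\tilde\Omega(\mathcal E^2)$ per step on average, which gives (5). Below level $\Delta$, a Polyak–Łojasiewicz inequality gives (6). ∎

Here $\tilde O$ and $\tilde\Omega$ hide logarithms and powers of $\kappa$. Neither $n$ nor $\Delta$ appears in the lower bound on $\kappa$. For example, take $\Phi$ to be the identity, $c_i=d-i+1$, $\|L\|\le4$, $b=4$, and initial columns of length at most one. Then $\kappa=\max(d,4)$ works in every environment.

By (6), accuracy $\varepsilon$ is reached with $T=\tilde O(1/\Delta)$ and $1/\nu=\tilde O(1/(\varepsilon\Delta))$. Bound (5) is informative even when $\Delta$ is tiny, because the excess loss controls $\|Lu_i-\lambda_iu_i\|^2$ and the orthogonality error (Lemma 3). The remark after Lemma 3 recovers the theorem of Wang et al.

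**Training objective.** Eqn. (3) is the empirical form of the training loss of Wang et al. If $\rho\ge1/B$ everywhere, a single dataset of $\tilde O\big(B/(\varepsilon\Delta)^2\big)$ independent transitions suffices, and it may be reused at every step. Appendix B proves this and treats continuous state spaces.

## 4. Analysis

We report no experiments. The three propositions below are proved in Appendix C.

### 4.1 Verification of Assumptions

Regularity holds for tables and for well-conditioned linear features. It also holds for wide networks. Give the states inputs with $\|x_s\|\le1$, and let $\Phi(\theta)$ have rows $\sqrt{\rho(s)}\,\phi_\theta(s)$, where
$$\phi_\theta(s)=\frac1{\sqrt m}\sum_{j=1}^m a_j\tanh(v_j^\top x_s),\qquad a_j\in\mathbb R^d .$$
Both layers are trained, and all $d$ outputs share the hidden layer. Initially, let $\|a_j\|\le1$ and let the $v_j$ be independent standard Gaussian vectors. Let $\lambda_{\rm ker}$ be the least eigenvalue of the matrix with entries $\sqrt{\rho(s)\rho(s')}\,\mathbb E_v[\tanh(v^\top x_s)\tanh(v^\top x_{s'})]$.

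**Proposition 1.** *Suppose $\lambda_{\rm ker}>0$ and $m\ge25(T+1)^2/\lambda_{\rm ker}+4/(\lambda_{\rm ker}^2\delta)$. With probability at least $1-\delta$, the map $\Phi$ is $3\lambda_{\rm ker}^{-1/2}$-regular on $B(\theta_0,T+1)$.*

### 4.2 Sharpness of the Rates

**Proposition 2.** *(i) In the setting of Theorem 1, suppose that $\lambda_{d+1}-\lambda_d=\Delta$. Let $U_0$ be a point of $\mathcal U^*$ with $e_d$ replaced by a unit eigenvector $e_{d+1}$ for $\lambda_{d+1}$. For an absolute constant $C$ and all $t\le\min\{T,\kappa^{-C}/(\Delta+\nu)\}$,*
$$\mathrm{dist}(U_t,\mathcal U^*)\ge\sqrt{\mu_d}/2,\qquad F(U_t)-F^*\ge\kappa^{-C}\Delta .$$

*(ii) Let $n=3$ and $d=b=2$, and let $\varepsilon,\Delta$ be sufficiently small. Suppose an estimator is $\varepsilon$-close to $\mathcal U^*$ with probability $2/3$ for every $\mathcal T$ with uniform marginals and gap $\Delta$. Then it needs $\Omega((\varepsilon\Delta)^{-2})$ independent transitions.*

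Part (i) shows that the time scale $1/\Delta$ in (6) is necessary for (4). Taking $\Delta$ of order $1/t$ shows the same for the rate $1/t$ in (5).

### 4.3 Comparison with Stop-Gradient Objectives

ALLO (Gomez et al., 2024) moves $u_i$ against the direction
$$2Lu_i+\sum_{j\le i}\big(\beta_{ij}+2b(u_i^\top u_j-\delta_{ij})\big)u_j ,$$
and moves the dual variable $\beta_{ij}$ along $u_i^\top u_j-\delta_{ij}$. Symmetric sequential nesting (Gao et al., 2021; Ryu et al., 2024) uses the direction $\sum_{j\le i}(u_i^\top u_j)u_j-(I-L/(2b))u_i$. Under a parameterization, these directions are backpropagated by $D\Phi^\top$.

**Proposition 3.** *For $d\ge2$ there is a linear $3$-regular $\Phi$ under which the desired equilibrium is linearly unstable for all positive step sizes. This holds for ALLO if $b>4(\lambda_2-\lambda_1)$, and for sequential nesting if $\mu_2>5(\mu_1-\mu_2)$.*

Theorem 1 thus has no analogue for either method, even locally.

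## 5. Related Works

Wu et al. (2019) introduced graph drawing as a loss for RL, and Wang et al. (2021) added the decreasing coefficients. The weighted variational principle behind (1) goes back to Gross et al. (1988), and its gradient flow to Brockett (1991). Loss (2) is a symmetric case of jointly nested low-rank approximation. Its global minimizers are therefore known from Ryu et al. (2024); see also Ryu et al. (2025) and Varıcı et al. (2025). The new content of Theorem 1 is (5) and (6).

The closest guarantee in RL is that of Gomez et al. (2024). They prove, for simple eigenvalues and directly parameterized vectors, that the ordered eigensystem is the only stable equilibrium of ALLO. Ahmed et al. (2025) analyze online projected gradient descent for a related asymmetric objective. Giorgi et al. (2026) bound downstream errors, assuming an oracle that returns a near-optimal solution. To our knowledge, no earlier work bounds the time that gradient descent on (2) needs to reach the ordered eigenvectors, even when $\Phi$ is the identity.

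Oftadeh et al. (2020) and Gao et al. (2023) exclude spurious local minima for other symmetry-breaking losses. Our Lemmas 1 and 2 follow their pattern of proving orthogonality and then exhibiting negative curvature, but we need error bounds that are linear and free of the gap. Rates are known for Riemannian descent to an eigenspace (Alimisis & Vandereycken, 2022) and for gradient descent that extracts singular vectors one at a time (Jedra & Shah, 2025). For unordered factorization from a large initialization, the fast rate of Chen et al. (2023) is conditional on a bound for the escape times. Krylov methods are faster when they apply, but they do not train a parameterized model.

Random perturbation, the thin region of stuck points, and the bound on movement in terms of descent come from Jin et al. (2017; 2021). We add the moving frame (Lemma 4) and the escape analysis that uses it (Lemma 6). Proposition 1 is the standard wide-network argument (Du et al., 2019; Chizat et al., 2019).

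## 6. Conclusion

Perturbed gradient descent minimizes the generalized graph drawing loss at the rates familiar from smooth convex optimization. This holds from every initialization, for every spectrum, and under every regular parameterization. We have not optimized the powers of $\kappa$, and so make no claim of sharpness in $d$. The proof uses the added perturbation and accurate batches, and it does not cover networks whose Jacobian degenerates.

## A. Proof of Theorem 1

We prove six lemmas and then the theorem.

**Notation.** We write $x\lesssim y$ if $x\le\kappa^Cy$ for an absolute constant $C$, and $O_\kappa(y)$ for a quantity of norm $\lesssim y$. A quantity is *small* if it is at most $\kappa^{-C}$ for a sufficiently large absolute $C$. Plain $O(\cdot)$ hides only absolute constants. For a $C^2$ function $\varphi$, let $\gamma_\varphi=\max\{0,-\lambda_{\min}(\nabla^2\varphi)\}$.

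Put $M=I-L/(2b)$, $G=U^\top U$, $r_i=G_{ii}$, and
$$f(U)=\frac14\sum_{i,j}c_{ij}G_{ij}^2-\frac12\sum_ic_i\,u_i^\top Mu_i,\qquad f^*=-\frac14\sum_{i\le d}c_i\mu_i^2 .$$
Then $F-F^*=4b(f-f^*)$. Also $\mu_i\le1$, and $1/b$, $1/\mu_d$, $\|M\|\lesssim1$. Differentiation gives
$$\nabla_if=\sum_kc_{ik}G_{ik}u_k-c_iMu_i, \tag{7}$$
$$\nabla^2f[Z,Z]=\sum_{i,j}c_{ij}\Big(G_{ij}z_i^\top z_j+\tfrac12(u_i^\top z_j+z_i^\top u_j)^2\Big)-\sum_ic_i\,z_i^\top Mz_i, \tag{8}$$
$$f=\tfrac12\langle\nabla f,U\rangle-\tfrac14\sum_{i,j}c_{ij}G_{ij}^2 . \tag{9}$$
Lemmas 1–4 concern points with $\|U\|\lesssim1$. There, $f$ and its first three derivatives are $O_\kappa(1)$.

We use the following descent inequality, valid when $\|\nabla^2\varphi\|\le1/\eta$ along the step:
$$\varphi\big(y-\eta(\nabla\varphi(y)+h)\big)\le\varphi(y)-\tfrac\eta2\|\nabla\varphi(y)\|^2+\tfrac\eta2\|h\|^2 . \tag{10}$$

Call the column $u_i$ *long* if $r_i\ge\mu_d/4$. Let $\tau=\|\nabla f\|+\max_{i\ne j}|G_{ij}|$, where the maximum is $0$ if $d=1$.

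**Lemma 1.** *We have $\|Mu_i-r_iu_i\|\lesssim\tau$ and $\tau\lesssim\|\nabla f\|^{1/3}$. If all columns are long, then $\tau\lesssim\|\nabla f\|$.*

*Proof.* The first bound follows from (7). Fix $i<d$. Put $a_l=1/c_{l+1}-1/c_l\gtrsim1$ for $l<d$, and $y_l=\sum_{k>l}c_kG_{ik}u_k$ for $i\le l\le d$. Since $c_{ik}=c_ic_k/c_{\min(i,k)}$, Eqn. (7) gives, for $j>i$,
$$\frac{u_i^\top\nabla_jf}{c_j}-\frac{u_j^\top\nabla_if}{c_i}=\sum_kc_k\Big(\frac1{c_{\min(j,k)}}-\frac1{c_{\min(i,k)}}\Big)G_{ik}G_{jk}=\sum_{l=i}^{j-1}a_l\,u_j^\top y_l .$$
Multiplying by $c_jG_{ij}$ and summing over $j>i$ yields
$$\sum_{l=i}^{d-1}a_l\|y_l\|^2\lesssim\|\nabla f\|\max_{j>i}|G_{ij}| .$$
Let $j$ attain the maximum. Since $y_{j-1}-y_j=c_jG_{ij}u_j$ and $y_d=0$, we get $|G_{ij}|\,r_j\lesssim\|\nabla f\|$. This proves the claim for long columns. In general $G_{ij}^2\lesssim r_j$, so $|G_{ij}|^3\lesssim\|\nabla f\|$. ∎

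For a matrix $W$ with $\|W^\top W-I\|\le1/2$, define its polar factor
$$\mathrm{pol}(W)=W(W^\top W)^{-1/2}=W\sum_{l\ge0}\binom{-1/2}{l}(W^\top W-I)^l .$$
It has orthonormal columns and the same range as $W$. Estimating the series term by term shows that:

- $\mathrm{pol}$ is $O(1)$-Lipschitz;
- $\|\mathrm{pol}(W)-W\|=O(\|W^\top W-I\|)$;
- for square $W$, the commutators satisfy $\|[M,\mathrm{pol}(W)]\|=O(\|[M,W]\|)$.

When $\tau$ is small, let $Q=(q_j)$ be the polar factor of the matrix of normalized long columns. By Lemma 1, every long column satisfies
$$\|u_j-\sqrt{r_j}\,q_j\|+\|Mq_j-r_jq_j\|\lesssim\tau . \tag{11}$$

**Lemma 2.** *We have $f-f^*\lesssim\|\nabla f\|+\gamma_f$. If $\|\nabla f\|+\gamma_f$ is small, then $r_k\ge\mu_d/2$ for all $k$.*

*Proof.* We first show that, for every $k\le d$,
$$\mu_k-r_k\lesssim\gamma_f+\tau . \tag{12}$$
This is trivial unless $\tau$ is small. Let $P=I-QQ^\top$ and $M'=\sum_{j\text{ long}}r_jq_jq_j^\top+PMP$. By (11), $\|M-M'\|\lesssim\tau$.

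Extend the $q_j$ to an orthonormal eigenbasis of $M'$. By Weyl's inequality, at least $k$ basis vectors have eigenvalue at least $\mu_k-O_\kappa(\tau)$. One of them is not a $q_j$ with $j<k$. Call it $v$, and call its eigenvalue $\mu'$.

Suppose $v=q_j$ with $j\ge k$, so that $\mu'=r_j$. If $j=k$, we are done. Otherwise take $z_k=u_j$, $z_j=-u_k$ and all other columns zero in (8). Lemma 1 gives
$$\nabla^2f[Z,Z]=-(c_k-c_j)\,r_j(r_j-r_k)+O_\kappa(\tau).$$
Since $u_j$ is long, $r_j-r_k\lesssim\gamma_f+\tau$, and (12) follows.

Otherwise $v$ is orthogonal to all long columns. For any other column, $(\mu'-r_j)v^\top u_j=O_\kappa(\tau)$ and $\mu'-r_j\ge\mu_d/2$. Hence $v^\top u_j=O_\kappa(\tau)$ for all $j$. Taking $z_k=v$ and all other columns zero gives
$$\nabla^2f[Z,Z]=c_k(r_k-\mu')+O_\kappa(\tau),$$
and (12) follows again.

If $\|\nabla f\|+\gamma_f$ is not small, the lemma is trivial. If it is small, so is $\tau$, and (12) gives $r_k\ge\mu_d/2$. Lemma 1 then improves to $\tau\lesssim\|\nabla f\|$. By (9), (12) and $\mu_k^2-r_k^2\le2\mu_k(\mu_k-r_k)$,
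$$f-f^*\le O_\kappa(\|\nabla f\|)+\tfrac14\sum_kc_k(\mu_k^2-r_k^2)\lesssim\|\nabla f\|+\gamma_f .\qquad∎$$

**Lemma 3.** *The inequality $f\ge f^*$ holds on all of $\mathbb R^{n\times d}$. For $\|U\|\lesssim1$:*

1. $\max_i\|Mu_i-\mu_iu_i\|^2+\|G-\mathrm{diag}(\mu_1,\dots,\mu_d)\|^2\lesssim f-f^*$.
2. $\Delta\,\mathrm{dist}(U,\mathcal U^*)^2\lesssim f-f^*$.
3. *If $(f-f^*)/\Delta$ is small, then $\Delta(f-f^*)\lesssim\|\nabla f\|^2$.*

*Proof.* Let $V_k=(u_1,\dots,u_k)$, and let $s_{k1}\ge\dots\ge s_{kk}$ be the eigenvalues of $V_k^\top V_k$. Since $c_{ij}=\sum_{k\ge\max(i,j)}w_k$,
$$4(f-f^*)=\sum_kw_k\Big(\sum_{i\le k}(s_{ki}^2+\mu_i^2)-2\,\mathrm{tr}(MV_kV_k^\top)\Big).$$
Let $\Pi_k$ project onto the eigenvectors of $L$ with eigenvalue at most $\lambda_k$. The $k$ largest eigenvalues of $M+\frac{\Delta}{2b}(I-\Pi_k)$ are still $\mu_1,\dots,\mu_k$.

Von Neumann's trace inequality states that $\mathrm{tr}(XY)\le\sum_i\lambda_i^\downarrow(X)\lambda_i^\downarrow(Y)$ for symmetric $X,Y$. Applying it to this matrix and $V_kV_k^\top$ gives, for every $U$,
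$$4(f-f^*)\ge\sum_kw_k\Big(\sum_{i\le k}(s_{ki}-\mu_i)^2+\frac\Delta b\,\|(I-\Pi_k)V_k\|_F^2\Big)\ge0 . \tag{13}$$

*Part 1.* We may assume that $f-f^*$ is small. Since $\sum_is_{ki}=\sum_{i\le k}r_i$, Eqn. (13) gives $|r_k-\mu_k|^2\lesssim f-f^*$. Hence all columns are long. Inequality (10) with $h=0$, together with $f\ge f^*$, gives $\|\nabla f\|^2\lesssim f-f^*$. Now apply Lemma 1.

*Part 2.* We may assume that $\varepsilon=\sqrt{(f-f^*)/\Delta}$ is small. By (13), $\|u_k-\Pi_ku_k\|\lesssim\varepsilon$. By Part 1, the vectors $\Pi_ku_k/\sqrt{\mu_k}$ have Gram matrix $I+O_\kappa(\varepsilon)$. Gram–Schmidt therefore moves them by $O_\kappa(\varepsilon)$. As the ranges of the $\Pi_k$ are nested, it produces orthonormal vectors $e_k\in\mathrm{ran}\,\Pi_k$.

If exactly $j$ eigenvalues lie below $\lambda_k$, then $e_1,\dots,e_j$ span their eigenspaces, by counting dimensions. Thus $Le_k=\lambda_ke_k$, and $\mathrm{dist}(U,\mathcal U^*)\lesssim\varepsilon$.

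*Part 3.* Let $U^*\in\mathcal U^*$ be nearest to $U$, and let $R=\|U-U^*\|$. By Part 2, $R$ is small. So all columns are long, and $|G_{ij}|\lesssim\|\nabla f\|$ for $i\neq j$. By (7),
$$u_i^{*\top}\nabla_if=c_i(r_i-\mu_i)\,u_i^{*\top}u_i+\sum_{j\ne i}c_{ij}G_{ij}\,u_i^{*\top}u_j,$$
where $u_i^{*\top}u_j=\mu_i\delta_{ij}+O(R)$. This shows first that $|r_i-\mu_i|\lesssim\|\nabla f\|$, and then that
$$u_i^\top\nabla_if=c_i\mu_i(r_i-\mu_i)+O_\kappa(R\|\nabla f\|).$$
Substituting into (9),
$$f-f^*\le-\tfrac14\sum_ic_i(r_i-\mu_i)^2+O_\kappa(R\|\nabla f\|)\lesssim R\|\nabla f\| .$$
Square this and use Part 2. ∎

*Remark.* For orthonormal $U$, multiply (13) by $b$ and let $b\to\infty$. The result is
$$\sum_ic_i\,u_i^\top Lu_i-\sum_ic_i\lambda_i\ge\Delta\sum_kw_k\|(I-\Pi_k)V_k\|_F^2 .$$
With the dimension count above, this gives the theorem of Wang et al. without their span assumption.

The next property drives the convergence rate. We say that the Hessian of $\varphi$ is *$A$-transportable at $x$* if there is an $A$-Lipschitz operator-valued map $J$ on $B(x,1/A)$, with $J(x)=I$, such that
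$$\big\|\nabla^2\varphi(y)-J(y)^\top\nabla^2\varphi(x)J(y)\big\|\le A\big(\|\nabla\varphi(y)\|+\|\nabla\varphi(x)\|+\gamma_\varphi(x)\|y-x\|\big). \tag{14}$$

**Lemma 4.** *The Hessian of $f$ is $A$-transportable at every $\bar U$ with $\|\bar U\|\lesssim1$, for some $A\lesssim1$.*

*Proof.* If $\|\nabla f(\bar U)\|+\gamma_f(\bar U)$ is not small, take $J=I$ and use the bound on the third derivative.

Otherwise, by Lemmas 1 and 2, all columns are long and $\tau$ is small on a ball of radius $1/A$ around $\bar U$, for some $A\lesssim1$. For $U$ in this ball, put $\varepsilon=\|\nabla f(U)\|+\|\nabla f(\bar U)\|$. Bars denote quantities at $\bar U$. Inequality (11) holds at both points with right side $\varepsilon$.

Evaluating $q_i^\top M\bar q_i$ in two ways gives $(r_i-\bar r_i)\,q_i^\top\bar q_i=O_\kappa(\varepsilon)$. Since $q_i^\top\bar q_i\ge1/2$ when $A$ is large enough, $|r_i-\bar r_i|\lesssim\varepsilon$. Define
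$$W=Q\bar Q^\top+(I-QQ^\top)(I-\bar Q\bar Q^\top).$$
This matrix is $O_\kappa(1)$-Lipschitz in $U$ and equals $I$ at $\bar U$. After enlarging $A$, the same is true of the orthogonal matrix $S=\mathrm{pol}(W)$. From $W\bar Q=Q$ and $W^\top Q=\bar Q$ we get $S\bar Q=Q$. Hence (11) gives
$$\|U-S\bar U\|\lesssim\varepsilon .$$

By (11) and $|r_i-\bar r_i|\lesssim\varepsilon$, the commutators of $M$ with $Q\bar Q^\top$, $QQ^\top$ and $\bar Q\bar Q^\top$ are $O_\kappa(\varepsilon)$. So are its commutators with $W$ and with $S$. By (8),
$$\nabla^2f(S\bar U)[SZ,SZ]-\nabla^2f(\bar U)[Z,Z]=\sum_ic_i\,z_i^\top(M-S^\top MS)z_i=O_\kappa(\varepsilon)\|Z\|^2 .$$
Also $\|\nabla^2f(U)-\nabla^2f(S\bar U)\|\lesssim\varepsilon$. Thus $J(U)Z=S^\top Z$ satisfies (14). ∎

**Lemma 5.** *Let $g=F\circ\Phi-F^*$. Suppose that $\Phi$ is $\kappa$-regular on $B(x,1)$ and that $\|\Phi(x)\|\lesssim1$. For some $A\lesssim1$, the following hold at $x$:*

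- (G1) $g\le A(\|\nabla g\|+\gamma_g)$.
- (G2) $\Delta\,\mathrm{dist}(\Phi(x),\mathcal U^*)^2\le Ag$.
- (G3) *If $g\le\Delta/A$, then $\Delta g\le A\|\nabla g\|^2$.*
- (G4) *The Hessian of $g$ is $A$-transportable.*

*Proof.* Write $\Gamma_y=D\Phi(y)$, and evaluate derivatives of $F$ at $\Phi(y)$. Regularity gives $\|\nabla F\|/\kappa\le\|\nabla g\|\le\kappa\|\nabla F\|$ and
$$\nabla^2g(y)=\Gamma_y^\top\,\nabla^2F\,\Gamma_y+O_\kappa(\|\nabla g(y)\|). \tag{15}$$
The pseudoinverse $\Gamma_x^+$ is a right inverse of norm at most $\kappa$. Testing (15) on $\Gamma_x^+Z$, with $Z$ a lowest eigenvector of $\nabla^2F$, shows that $\gamma_F\lesssim\gamma_g+\|\nabla g\|$ at $x$. Properties (G1)–(G3) now follow from Lemmas 2 and 3.

For (G4), take $J$ from Lemma 4 at $\Phi(x)$, and put
$$\tilde J(y)=I+\Gamma_x^+\big(J(\Phi(y))\,\Gamma_y-\Gamma_x\big).$$
This map is $O_\kappa(1)$-Lipschitz, equals $I$ at $x$, and satisfies $\Gamma_x\tilde J(y)=J(\Phi(y))\Gamma_y$. Applying (15) at $x$ and at $y$ transfers (14) from $F$ to $g$. ∎

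The last lemma holds for general functions. Below, $C_1$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on it.

**Lemma 6.** *Let $g$ be a $C^2$ function and $h_0,h_1,\dots$ be $C^1$ vector fields on $\mathbb R^p$. Let $A,\iota\ge1$, $0<\eta\le1/(4A)$ and $\alpha=1/(C_1A\iota^2)$. Suppose that:*

- *the Hessian of $g$ is $A$-transportable at $x$;*
- *$\|\nabla^2g\|\le A$ and $\|h_t\|,\|Dh_t\|\le\sigma$ on $B(x,1/A)$;*
- *$\gamma=\gamma_g(x)>0$ and $\|\nabla g(x)\|+\sigma\le\alpha^3\gamma$.*

*Let $v$ be a unit eigenvector of $H=\nabla^2g(x)$ for $-\gamma$, and let $m=\lceil\iota/(\eta\gamma)\rceil$. For $y\in B(x,\alpha^3\eta\gamma)$, define*
$$y_0=y,\qquad y_{t+1}=y_t-\eta\big(\nabla g(y_t)+h_t(y_t)\big),\qquad D_k(y)^2=\eta\sum_{t<k}\|\nabla g(y_t)\|^2 .$$
*Call $y$ stuck if $D_m(y)\le\alpha^3\sqrt\gamma$. If $y$ and $y+\omega v$ are both stuck, then $|\omega|\le e^{-\iota/2}$.*

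*Proof.* Note that $\eta\gamma\le1/4$ and $m+1\le2\iota/(\eta\gamma)$. Put $\chi=1+\eta\gamma$. Let $\xi_t$ be the derivative of $y_t$ with respect to $y$ in direction $v$. In Steps 1–3 we fix $y$ and $k\le m$ with $D_k(y)\le\alpha\sqrt\gamma$.

*Step 1: localization.* Cauchy–Schwarz and induction on $t\le k$ give
$$\|y_t-x\|\le\sqrt{2\iota/\gamma}\;D_k(y)+3\iota\alpha^3\le2\sqrt\iota\,\alpha<1/A . \tag{16}$$
Let $J_t=J(y_t)$, so that $\|J_t-I\|=O(1/C_1)$. Define
$$E_t=\nabla^2g(y_t)+Dh_t(y_t)-J_t^\top HJ_t,\qquad\beta_t=A\big(\|\nabla g(y_t)\|+\sqrt\iota\,\alpha\gamma\big).$$
By (14) and (16), for $t<k$, each of $\|E_t\|$, $\|J_{t+1}-J_t\|/\eta$, $\gamma\|J_t-I\|$ and $\sigma$ is $O(\beta_t)$. Moreover,
$$\eta\sum_{t<k}\beta_t=O(A\iota^{3/2}\alpha)=O(1/C_1),\qquad\eta\sum_{t<k}\beta_t^2=O(A^2\iota^2\alpha^2\gamma)=O(\gamma). \tag{17}$$

*Step 2: the derivative grows along $v$.* We have $\xi_{t+1}=N_t\xi_t$, where $N_t=I-\eta J_t^\top HJ_t-\eta E_t$. The spectrum of $\eta J_t^\top HJ_t$ lies in $[-\eta\gamma\|J_t\|^2,1]$. Hence $\|N_t\|\le\chi+O(\eta\beta_t)$. For $v_t=J_t^{-1}v$,
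$$N_tv_t-\chi v_{t+1}=\chi(v_t-v_{t+1})+\eta\gamma(J_t^\top v-v_t)-\eta E_tv_t=O(\eta\beta_t).$$
So $\varepsilon_t=\|\chi^{-t}\xi_t-v_t\|$ satisfies $\varepsilon_0=O(1/C_1)$ and
$$\varepsilon_{t+1}\le(1+O(\eta\beta_t))\,\varepsilon_t+O(\eta\beta_t).$$
By (17), $\varepsilon_t=O(1/C_1)$. Consequently,
$$\|\chi^{-t}\xi_t-v\|\le1/2\qquad(t\le k). \tag{18}$$

*Step 3: the gradients are insensitive to $y$.* Let $z_t=J_t\xi_t$ and $\varphi(z)=\frac12z^\top Hz$. Then
$$z_{t+1}=z_t-\eta J_tJ_t^\top Hz_t-\eta J_tE_t\xi_t+(J_{t+1}-J_t)\xi_{t+1}.$$
This is a gradient step for $\varphi$ whose gradient error has norm at most $\frac12\|Hz_t\|+O(\beta_t\chi^k)$. Summing (10) and using (17),
$$\frac\eta4\sum_{t<k}\|Hz_t\|^2\le\varphi(z_0)-\varphi(z_k)+O(\gamma\chi^{2k}).$$
Here $-\varphi(z_k)\le\frac\gamma2\|z_k\|^2=O(\gamma\chi^{2k})$. Also $\|z_0-v\|\le A\alpha^3\eta\gamma$, so
$$\varphi(z_0)\le\gamma\|z_0-v\|+A\|z_0-v\|^2=O(\gamma).$$
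Finally, $\nabla^2g(y_t)\xi_t=J_t^\top Hz_t+O(\beta_t\chi^k)$. Using (17) once more,
$$\eta\sum_{t<k}\|\nabla^2g(y_t)\,\xi_t\|^2=O(\gamma\chi^{2k}). \tag{19}$$

*Step 4: continuation along the segment.* Let $y$ and $y'=y+\omega v$ be stuck, with $\omega>0$. Both lie in $B(x,\alpha^3\eta\gamma)$, so $\omega<\alpha^2$. Suppose that $\omega\chi^m\ge\alpha^2$, and choose $k\le m$ with $\alpha^2\le\omega\chi^k\le2\alpha^2$.

For $0\le s\le\omega$, the number $D_k(y+sv)$ is the norm of the vector $(\sqrt\eta\,\nabla g(y_t))_{t<k}$, computed from the starting point $y+sv$. By (19), this vector moves with speed $O(\sqrt\gamma\,\chi^k)$ in $s$ as long as its norm is at most $\alpha\sqrt\gamma$. Its initial norm is at most $\alpha^3\sqrt\gamma$, and
$$\alpha^3\sqrt\gamma+O(\alpha^2\sqrt\gamma)<\alpha\sqrt\gamma .$$
By continuity, $D_k<\alpha\sqrt\gamma$ on the whole segment.

We may therefore integrate (18) over the segment, which gives $\langle v,y_k'-y_k\rangle\ge\omega\chi^k/2\ge\alpha^2/2$. But both endpoints are stuck, so (16) gives $\|y'_k-y_k\|\le10\iota\alpha^3<\alpha^2/2$. This is a contradiction. Hence $\omega<\chi^{-m}\le e^{-\iota/2}$. ∎

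**Proof of Theorem 1.** We condition on the estimates. Write $g=F\circ\Phi-F^*$, $\mathcal E_t=g(\theta_t)$ and
$$h_t=\nabla\big((F_t-F)\circ\Phi\big)+\zeta_t .$$

*Minimizers and boundedness.* We have $\sum c_{ij}G_{ij}^2\ge\kappa^{-2}\|U\|^4$. Thus an upper bound $f\lesssim1$ forces $\|U\|\lesssim1$, and Lemma 3 shows that the minimizers are exactly $\mathcal U^*$. By (9), $\|\nabla f\|\lesssim1$ forces $f\lesssim1$. So there is $\Lambda\lesssim1$ such that $\mathcal E_0\le\Lambda$, and such that $g\le\Lambda$ at all points of $B(\theta_0,T+1)$ where $\|\nabla g\|\le1$.

Let $\Omega=\{\theta\in B(\theta_0,T):g(\theta)\le\Lambda+1\}$. Choose $1\le A\lesssim1$ so that (G1)–(G4) hold on $\Omega$ and, within distance $1$ of $\Omega$,
$$g,\ \|\nabla g\|,\ \|\nabla^2g\|,\ \mathrm{dist}(\Phi,\mathcal U^*)\le A,\qquad\|h_t\|,\ \|Dh_t\|\le\sigma:=A\nu .$$
The last two bounds hold because the first two derivatives of $F_t-F$ are $O_\kappa(\nu)$ when $\|U\|\lesssim1$. The choice of $A$ does not depend on $C_0$. Fix $C_0\ge2$ so that $\eta\le1/(4A)$. Then $\sigma\le1$.

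A step from $\Omega$ has length at most $1$, and (10) gives
$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac\eta2\|\nabla g(\theta_t)\|^2+\tfrac\eta2\sigma^2 . \tag{20}$$
The loss can increase only if $\|\nabla g(\theta_t)\|\le1$, and in that case $\mathcal E_{t+1}\le\Lambda+1$. By induction, $\theta_t\in\Omega$ for all $t\le T$.

*The good event.* Set $\iota=2\log\big(pT/(\eta\nu\delta)\big)$, and take $\alpha$ as in Lemma 6. Call $t$ a *saddle time* if $\gamma=\gamma_g(\theta_t)$ satisfies $\|\nabla g(\theta_t)\|+\sigma\le\alpha^3\gamma$ and $t+1+m\le T$, where $m=\lceil\iota/(\eta\gamma)\rceil$.

At such a time, condition on all perturbations except $\zeta_t$. Apply Lemma 6 with $x=\theta_t$ and the fields $h_{t+1},h_{t+2},\dots$. The point $\theta_{t+1}$ is uniform in a ball of radius $\eta\nu$ inside $B(x,\alpha^3\eta\gamma)$. Every line parallel to $v$ meets the stuck set in length at most $e^{-\iota/2}$.

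The volume of the unit ball in dimension $p-1$ is at most $\sqrt p$ times that in dimension $p$. By Fubini's theorem, $\theta_{t+1}$ is stuck with probability at most
$$\sqrt p\,e^{-\iota/2}/(\eta\nu)\le\delta/T .$$
So, with probability at least $1-\delta$, no saddle time is followed by a stuck point. We work on this event.

*Progress.* Let $A\sigma/\alpha^4\le\varepsilon\le A$ and $\bar k=\lceil4A^2/(\eta\alpha^7\varepsilon)\rceil$. Suppose that $\mathcal E_t\ge\varepsilon$ and $t+\bar k/2\le T$. We claim that for some $1\le k\le\bar k/2$,
$$\mathcal E_{t+k}\le\mathcal E_t-k\,\eta\alpha^7\varepsilon^2/A^2 . \tag{21}$$
If $\|\nabla g(\theta_t)\|\ge\alpha^3\varepsilon/(4A)$, this follows from (20) with $k=1$.

Otherwise (G1) gives $\gamma=\gamma_g(\theta_t)\ge\varepsilon/(2A)$. Then $\|\nabla g(\theta_t)\|+\sigma\le\alpha^3\gamma$, and $k=m+1$ satisfies $k\le2\iota/(\eta\gamma)\le\bar k/2$. So $t$ is a saddle time, and $\theta_{t+1}$ is not stuck. Summing (20) and using $\gamma\ge k\eta\gamma^2/(2\iota)$,
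$$\mathcal E_t-\mathcal E_{t+k}\ge\frac{\alpha^6\gamma}2-\frac{k\eta\sigma^2}2\ge\frac{k\eta\varepsilon^2}{A^2}\Big(\frac{\alpha^6}{16\iota}-\frac{\alpha^8}2\Big).$$
This implies (21), because $\alpha\iota\le1/C_1$.

*Proof of (5).* Suppose that $\mathcal E\le2\varepsilon$ on $[t_0,T]$, and let $t_0+\bar k\le t\le T$. If $\mathcal E\ge\varepsilon$ throughout $[t-\bar k,t]$, we could apply (21) repeatedly from time $t-\bar k$ until at least $\bar k/2$ steps are covered. The loss would fall by at least $2\varepsilon$ inside this window, a contradiction. So $\mathcal E<\varepsilon$ somewhere in the window, and (20) gives
$$\mathcal E_t\le\varepsilon+\bar k\eta\sigma^2/2\le3\varepsilon/2 .$$

Apply this successively with $\varepsilon_j=A(3/4)^j$, for $j=0,1,\dots$. The waiting times through stage $j$ sum to at most $20A^2/(\eta\alpha^7\varepsilon_j)$. It follows that
$$\mathcal E_t\le2\max\Big\{\frac{20A^2}{\eta\alpha^7t},\ \frac{A\sigma}{\alpha^4}\Big\}\le K_1\Big(\frac1t+\nu\Big),\qquad K_1=\frac{40A^2}{\eta\alpha^7}.$$
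Since $\nu\le\eta$, we have $\iota\le4\log(pT/(\nu\delta))$. This proves (5).

*Proof of (6).* Put $t_1=\lceil2AK_1/\Delta\rceil$. If $t<2t_1$ or $\nu>\Delta/(2AK_1)$, then (6) follows from $\mathrm{dist}\le A$ once $C$ is large enough.

Otherwise $\mathcal E_j\le\Delta/A$ for all $t_1\le j\le T$. By (G3) and (20),
$$\mathcal E_{j+1}\le\Big(1-\frac{\eta\Delta}{2A}\Big)\mathcal E_j+\frac{\eta\sigma^2}2\qquad(t_1\le j<T).$$
Iterating and applying (G2),
$$\mathrm{dist}(U_t,\mathcal U^*)^2\le e^{-\eta\Delta(t-t_1)/(2A)}+A^2\sigma^2/\Delta^2 .$$
Since $t-t_1\ge t/2$, this gives (6). ∎

## B. Extension to Continuous Setting

Let $\mathcal S$ be any measurable space. Let $\psi:\mathcal S\to\mathbb R^n$ be features with $\mathbb E_\rho\psi\psi^\top=I$ and $\|\psi\|^2\le B$. Represent states by $U^\top\psi(s)$, and set
$$L=\mathbb E_{\mathcal T}\big(\psi(s)-\psi(s')\big)\big(\psi(s)-\psi(s')\big)^\top .$$
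The finite setting is the case $\psi(s)=\mathbf 1_s/\sqrt{\rho(s)}$. Training with a non-orthonormal basis of the same feature space corresponds to a linear $\Phi$.

Theorem 1 applies to this $L$. If the feature space contains the first $d$ eigenfunctions of the Laplacian operator, then the functions $e_i^\top\psi$ are such eigenfunctions, by the min–max principle. Otherwise they are the Rayleigh–Ritz approximations in that space.

Given $N$ independent transitions, let $L_t$ be the empirical version of $L$. Let $\Sigma_t$ and $\Sigma_t'$ be the empirical means of $\psi\psi^\top$ over two batches of $N$ independent states. Then (3) is the empirical Dirichlet term plus the two-state penalty of Wang et al., averaged over all pairs from the two batches.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le V$, it states that
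$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).$$
For all three estimates we may take $R=4B$ and $V=16BN$. Hence $N=O\big(B\nu^{-2}\log(nT/\delta)\big)$ makes all estimates $\nu$-accurate with probability at least $1-\delta$.

Theorem 1 needs no independence between the estimates at different steps, so one dataset can serve throughout. With $1/\nu=\tilde O(1/(\varepsilon\Delta))$, its size is $\tilde O\big(B/(\varepsilon\Delta)^2\big)$.

## C. Proofs for Section 4

**Proof of Proposition 1.** Let $Z_{sj}=\sqrt{\rho(s)/m}\,\tanh(v_j^\top x_s)$. Differentiating in the output weights alone shows that $D\Phi\,D\Phi^\top\succeq ZZ^\top\otimes I_d$.

Initially the columns of $Z$ are independent and have squared norm at most $1/m$. Thus $\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|_F^2\le1/m$. By Markov's inequality, $ZZ^\top\succeq\frac12\lambda_{\rm ker}I$ with probability at least $1-\delta$.

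Put $R=T+1$. On $B(\theta_0,R)$, the matrix $Z$ moves by at most $R/\sqrt m\le\sqrt{\lambda_{\rm ker}}/5$. So $ZZ^\top\succeq\frac14\lambda_{\rm ker}I$ on this ball. Since $\lambda_{\rm ker}\le1$ and $|\tanh|,|\tanh'|,|\tanh''|\le1$, we also have
$$\|D\Phi\|\le1+\|(a_1,\dots,a_m)\|_F/\sqrt m\le3,\qquad\|D^2\Phi\|\le\big(1+\max_j\|a_j\|\big)/\sqrt m\le3 .\qquad∎$$

**Proof of Proposition 2.** (i) We have $\mathcal E_0=c_d\mu_d\Delta$ and $\mathrm{dist}(U_0,\mathcal U^*)\ge\sqrt{\mu_d}$. Summing (20) and applying Cauchy–Schwarz gives
$$\|\theta_t-\theta_0\|\le\sqrt{2\eta t\,\mathcal E_0}+2\eta t\sigma .$$
Thus $\|U_t-U_0\|\lesssim\sqrt{t\Delta}+t\nu$, which proves the first bound. The second follows from (G2).

(ii) Give each unordered pair $\{i,j\}$ of distinct states a probability $p_{ij}$ near $1/6$, split equally between its two directions. Use self-loops to make the marginals uniform. Then
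$$L=3\sum_{i<j}p_{ij}(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top .$$
The map $(p_{ij})\mapsto L$ is a linear isomorphism onto the symmetric operators on the plane orthogonal to the constants. It sends $p_{ij}\equiv1/6$ to $\frac32I$.

Choose two such operators with eigenvalues $\frac32$ and $\frac32+\Delta$ whose eigenvectors differ by the angle $10\varepsilon$. Their target sets are more than $2\varepsilon$ apart. Their transition probabilities differ by $O(\varepsilon\Delta)$ and are bounded below, so the Kullback–Leibler divergence is $O(\varepsilon^2\Delta^2)$ per sample. By Pinsker's inequality, distinguishing them with probability $2/3$ takes $\Omega((\varepsilon\Delta)^{-2})$ samples. ∎

**Proof of Proposition 3.** Put $x=e_2^\top u_1$ and $y=e_1^\top u_2$. Choose a linear $\Phi$ such that $\Phi\Phi^\top$ acts on $(x,y)$ as
$$\begin{pmatrix}5&-2\\-2&1\end{pmatrix}$$
and as the identity on the orthogonal complement. The eigenvalues of this block are $3\pm2\sqrt2$, so $\Phi$ is $3$-regular. If $(g_x,g_y)$ are the corresponding components of the update direction, the induced vector field is
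$$\dot x=-5g_x+2g_y,\qquad\dot y=2g_x-g_y .$$

For ALLO, linearize at $u_i=e_i$ and $\beta_{ij}=-2\lambda_i\delta_{ij}$. The coordinates $(x,y,\beta_{21})$ span an invariant subspace, on which
$$g_x=2(\lambda_2-\lambda_1)x,\qquad g_y=-2(\lambda_2-\lambda_1)y+\beta_{21}+2b(x+y),\qquad\dot\beta_{21}\propto x+y .$$
The trace on this subspace is $2b-8(\lambda_2-\lambda_1)>0$.

For sequential nesting, linearize at $u_i=\sqrt{\mu_i}\,e_i$. The $(x,y)$ plane is invariant, with
$$g_x=(\mu_1-\mu_2)x,\qquad g_y=\sqrt{\mu_1\mu_2}\,x+\mu_2y .$$
The trace is $2\sqrt{\mu_1\mu_2}-\mu_2-5(\mu_1-\mu_2)>0$.

In both cases the linearization has an eigenvalue $z$ with positive real part. Then $|1+\eta z|>1$ for every $\eta>0$. ∎
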